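# A REFLECTION PROOF OF CONVERGENCE FOR COUPLED NONCONVEX LEARNING OVER DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Primal–dual methods with a moving proximal center solve affinely constrained nonconvex problems at a fixed penalty, but their analyses usually track the optimal values and minimizers of auxiliary problems. We show that these objects are unnecessary for the main convergence theorem of DiSPART, a stochastic method for directed networks. Our potential evaluates the proximal Lagrangian at the mirror image of the iterate across the feasible set. Reflection negates the constraint residual, so the multiplier update becomes a descent step. One deterministic inequality then controls the optimization dynamics, and two scalar recursions control sampling and communication. The proof is self-contained, has explicit constants, and covers every penalty $\rho>0$ and every proximal weight above the smoothness constant. It recovers the $\mathcal O(K^{-1/2})$ stochastic and $\mathcal O(K^{-1})$ exact-gradient KKT bounds, including their dependence on coupling, mixing, and Perron imbalance.

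## 1 INTRODUCTION

When participants train different parts of one model, their variables are tied by a shared constraint that none of them can evaluate alone. A basic formulation is

$$\min_{x_1,\dots,x_n} f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b,\tag{1}$$

where node $i$ holds $A_i\in\mathbb R^{m\times d_i}$ and a smooth, possibly nonconvex loss $f_i(x_i)=\mathbb E[\phi_i(x_i;\xi_i)]$. Anonymous (2026), called *the source paper* below, introduced DiSPART for solving (1) with stochastic gradients over a directed network. Its Theorem 1 bounds the average squared KKT residual. We give a short proof of that theorem.

The main obstacle is present even on one node: the multiplier update increases the Lagrangian. One remedy is a large penalty, as in Hong et al. (2017) and Qiu et al. (2026). The theorem, however, allows an arbitrarily small one. The established remedy for moving-center methods is the potential of Zhang & Luo (2022), which subtracts twice a dual function from the proximal Lagrangian and adds twice a constrained Moreau envelope. Its analysis needs a separate estimate for each of the three functions, sensitivity bounds for two minimizers, and primal and dual error bounds. The stochastic version of Huang et al. (2025) adds a second envelope. Recent analyses of related methods also retain value functions (Li et al., 2026; Zhang et al., 2026). Table 1 compares representative arguments.

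Table 1: **Representative analyses and their potentials.**

| Analysis | Penalty | SG | UN | Value functions in the potential |
|---|---|---|---|---|
| Hong et al. (2017) | sufficiently large | – | – | 0 |
| Zhang & Luo (2022) | fixed | – | – | 2 |
| Huang et al. (2025) | fixed | ✓ | – | 3 |
| Qiu et al. (2026) | of order $\sqrt K$ | ✓ | – | 0 |
| This paper | any fixed $\rho>0$ | ✓ | ✓ | 0 |

*Notes.* SG: stochastic gradients; UN: unbalanced directed networks. The rows concern different algorithms. The second and third also cover polyhedral constraints, which our argument does not.

We have not seen the reflected Lagrangian used as a potential before. The other ingredients are known.

- Squared residuals are classical Krasovskii-type Lyapunov functions for saddle dynamics (Feijer & Paganini, 2010). Adding them to a Lagrangian goes back to Di Pillo & Grippo (1979), and Zhang et al. (2026) combine a residual energy with an envelope.
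- To first order, the reflection adds a primal–dual cross term, similar to the one used by Qu & Li (2019) for strongly convex problems.
- The momentum estimate is standard (see Qiu et al., 2026, Lemma 2). The Perron-weighted estimates follow Liang et al. (2025), and the closing step is a small-gain argument as in Nedić et al. (2017).

We prove every estimate that we use.

**Contributions.**

- **An explicit potential.** A single pathwise inequality replaces the dual function, the envelopes, their minimizers, and the error bounds.
- **A short network analysis.** One scalar recursion covers both residual and multiplier tracking.
- **The full guarantee.** We obtain all four terms of the original bound under the original assumptions and stepsize rule.

The version of the source paper available to us omits its Appendices A–F, which contain its proofs and the formulas for two initialization constants. Our comparison of techniques is therefore with the works above. We define the two constants in Section 4 and show that the result tolerates changes in their normalization.

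## 2 PROBLEM SETUP

**Notation.** Write $x=\mathrm{col}(x_1,\dots,x_n)$, $A=[A_1,\dots,A_n]$, $\mathcal A=\mathrm{blkdiag}(A_1,\dots,A_n)$, and $r(x)=Ax-b$. Fix a splitting $b=\sum_ib_i$. Unmarked norms are Euclidean or spectral. The coupling scales are $A_0=\|A\|$, $A_{\max}=\max_i\|A_i\|$, and $\sigma_A=\sigma_{\min}(A)$.

**Communication topology.** Nodes mix their messages with a matrix $W\in\mathbb R^{n\times n}$ whose Perron vector is $\pi$. With $\Pi=\mathrm{diag}(\pi)$, put

$$\kappa_\pi:=\pi_{\max}/\pi_{\min},\qquad\beta_\pi:=\|\Pi^{-1/2}(W-\pi\mathbf 1^\top)\Pi^{1/2}\|.$$

The following assumptions are those of the source paper.

**Assumption 1 (Smoothness).** *Every $\nabla f_i$ is $L$-Lipschitz.*

By separability, $\nabla f$ is $L$-Lipschitz too.

**Assumption 2 (Constraint regularity).** *$A$ has rank $m$, and $f_*:=\inf_{Ax=b}f(x)>-\infty$.*

Off the feasible set, $f$ may be unbounded below.

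**Assumption 3 (Network mixing).** *$W\ge0$, $\mathbf 1^\top W=\mathbf 1^\top$, $W\pi=\pi>0$, $\mathbf 1^\top\pi=1$, and $\beta_\pi<1$.*

**Assumption 4 (Stochastic oracle).** *For every $k\ge0$, conditionally on the history before the samples $\xi^k$ are drawn, $\nabla\phi_i(x_i^k;\xi_i^k)$ has mean $\nabla f_i(x_i^k)$ and variance at most $\sigma_i^2$.*

The stacked sample gradient $\widehat g^k$ thus has conditional variance at most $\sigma^2:=\sum_i\sigma_i^2$.

## 3 THE DISPART ALGORITHM

The method starts from a deterministic, possibly infeasible point $x^0$, with

$$z^0=x^0,\quad g^0=\widehat g^0,\quad v^0=\mathbf 1,\quad s_i^0=n(A_ix_i^0-b_i),\quad\ell^0=0.$$

Node $i$ estimates the residual by $q_i^k=s_i^k/v_i^k$ and the multiplier by $\lambda_i^k=\ell_i^k/v_i^k$. With $W_m=W\otimes I_m$, one iteration is

$$\begin{aligned}
x^{k+1}&=x^k-\alpha\big[g^k+\mathcal A^\top(\lambda^k+\rho q^k)+\omega(x^k-z^k)\big],\\
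v^{k+1}&=Wv^k,\qquad s^{k+1}=W_m\big[s^k+n\mathcal A(x^{k+1}-x^k)\big],\\
\ell^{k+1}&=W_m\ell^k+\tau s^{k+1},\\
z^{k+1}&=z^k+\gamma(x^{k+1}-z^k),\qquad g^{k+1}=(1-\beta)g^k+\beta\widehat g^{k+1}.
\end{aligned}\tag{2}$$

## 4 CONVERGENCE GUARANTEES

**Convergence measure.** Let $r^k=r(x^k)$, $\bar\lambda^k=\frac1n\sum_i\ell_i^k$, and $\widehat\lambda^k=\bar\lambda^k+\rho r^k$. The quantities to be bounded are

$$R_k:=\|\nabla f(x^k)+A^\top\widehat\lambda^k\|^2+\|r^k\|^2,\qquad M_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E R_k.\tag{3}$$

**Coupling and initialization.** Put $\Gamma_A:=nA_{\max}^2+\sqrt nA_{\max}A_0$. We measure the initial errors by

$$\begin{aligned}
\Delta_0&:=[f(x^0)-f_*]_++R_0+\mathbb E\|g^0-\nabla f(x^0)\|^2,\\
C_{\rm tr}&:=A_{\max}^2\sum\nolimits_i\|q_i^0-r^0\|^2.
\end{aligned}\tag{4}$$

Neither depends on $K$ or $W$. Let $D_0$ be any positive number with $D_0\ge\Delta_0$.

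**Parameters.** Given $\rho>0$ and $\omega>L$, set

$$\begin{gathered}
\mu=\omega-L,\qquad\Lambda=L+\omega+\rho A_0^2,\qquad N=\frac{4\Lambda A_0}{\mu\sigma_A}\ge4,\\
c_\tau=\frac{10\Lambda^2}{\sigma_A^2},\qquad c_\gamma=\frac{\mu^2}{32\omega},\qquad c_\beta=36N\omega,
\end{gathered}\tag{5}$$

$$h=\max\Big\{1,\ c_\beta,\ 16\mu N^2,\ \frac{2c_\tau}\rho,\ 72N\rho\Big\},\qquad H_\pi=h\Big(1+\frac{(1+\kappa_\pi\Gamma_A)\beta_\pi}{1-\beta_\pi}\Big).\tag{6}$$

**Theorem 1 (Convergence rate; Anonymous, 2026).** *Let Assumptions 1–4 hold, and fix $\rho>0$ and $\omega>L$. For any $K\ge1$, run (2) with*

$$\alpha=\alpha_K:=\Big(H_\pi+\sigma\sqrt{8c_\beta K/D_0}\Big)^{-1},\qquad(\tau,\gamma,\beta)=\alpha\,(c_\tau,c_\gamma,c_\beta).\tag{7}$$

*Then*

$$M_K\le C\left[\sigma\sqrt{\frac{D_0}K}+\frac{D_0}K+\frac{D_0(1+\kappa_\pi\Gamma_A)\beta_\pi}{K(1-\beta_\pi)}+\frac{C_{\rm tr}}K\Big(1+\frac{\kappa_\pi^2\beta_\pi^2}{1-\beta_\pi^2}\Big)\right],\tag{8}$$

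*where $C$, given in Appendix D, depends only on $L,\omega,\rho,A_0,\sigma_A$.*

The proof views (2) as a centralized method with an additive error in its primal step (Appendix A). The potential has two parts (Appendix B). The reflected Lagrangian supplies negative multiples of the squared residual and the squared distance to the center, but may increase during the primal step. A residual energy pays for that increase. Finally, the additive error is bounded by noise, initial errors, and a small fraction of the total decrease (Appendix C), and that fraction is absorbed (Appendix D).

The three specializations in the source paper follow as well.

**Corollary 1 (Doubly stochastic networks).** *If also $W\mathbf 1=\mathbf 1$, then (8) holds with $\kappa_\pi=1$, with $nA_{\max}^2$ in place of $\Gamma_A$, and with $2C$ in place of $C$.*

**Corollary 2 (Centralization).** *For $n=1$, the last two terms of (8) vanish.*

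**Corollary 3 (Consensus constraints).** *Let $b=0$ and $A=C_{\rm con}\otimes I$, where the rows of $C_{\rm con}$ form an orthonormal basis of $\mathbf 1^\perp$. Replace $\alpha_K$ in (7) by $\min\{H_\pi^{-1},\sqrt{D_0/(8c_\beta\sigma^2K)}\}$, read as $H_\pi^{-1}$ if $\sigma=0$. With $\bar x^k=\frac1n\sum_ix_i^k$, the average $\frac1K\sum_{k<K}\mathbb E\|\sum_i\nabla f_i(\bar x^k)\|^2$ is at most $2n(1+L^2)$ times the right side of (8).*

Appendix E proves the corollaries. It also shows that $D_0$ may instead be defined through the initial Zhang–Luo potential.

## 5 CONCLUSION

For an affine feasible set, reflection preserves the length of each primal step and reverses the effect of each multiplier step. These two facts give an explicit potential for DiSPART and reduce its convergence theorem to one descent inequality and two scalar recursions. The descent inequality allows arbitrary errors in the primal step, so it can be reused with other gradient estimators and tracking schemes. We have not optimized the numerical constants.

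## A THE AVERAGED RECURSION

We allow any $0<\alpha\le1/H_\pi$, with $(\tau,\gamma,\beta)=\alpha(c_\tau,c_\gamma,c_\beta)$. Since $H_\pi=h(1+\kappa_\pi\Gamma_A\beta_\pi)/(1-\beta_\pi)$, the five entries of $h$ give

$$\alpha\le1,\quad\beta\le1,\quad\alpha\mu N^2\le\frac1{16},\quad\frac\tau\rho\le\frac{1-\beta_\pi}2,\quad\frac{2\alpha\rho\kappa_\pi\Gamma_A\beta_\pi}{1-\beta_\pi}\le\frac1{36N}.\tag{9}$$

Also $c_\gamma\le\mu\le\omega\le\Lambda\le\mu N^2$, so $\gamma\le\alpha\omega\le1/16$.

The entrywise bounds $\pi/\pi_{\max}\le v^k\le\pi/\pi_{\min}$ hold at $k=0$ and are preserved by $W$. In particular $v^k>0$. Summing (2) over the nodes gives, by induction,

$$\sum\nolimits_iv_i^k=n,\qquad\sum\nolimits_is_i^k=nr^k,\qquad\bar\lambda^{k+1}=\bar\lambda^k+\tau r^{k+1}.\tag{10}$$

The proximal Lagrangian

$$\mathcal L_k(x):=f(x)+\langle\bar\lambda^k,r(x)\rangle+\frac\rho2\|r(x)\|^2+\frac\omega2\|x-z^k\|^2$$

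is $\mu$-strongly convex and $\Lambda$-smooth. Define

$$p^k:=\nabla\mathcal L_k(x^k),\qquad y^k:=(x^k-x^{k+1})/\alpha,\qquad u^k:=x^{k+1}-z^k.$$

The primal update then reads $y^k=p^k+\varepsilon^k$, where

$$\varepsilon^k=e^k+\delta^k,\qquad e^k:=g^k-\nabla f(x^k),\qquad\delta_i^k:=A_i^\top(\lambda_i^k+\rho q_i^k-\widehat\lambda^k).$$

For a random sequence $\eta$, write $\|\eta\|_K:=(\sum_{k=0}^{K-1}\mathbb E\|\eta^k\|^2)^{1/2}$. All iterates are square integrable, by Assumptions 1 and 4 and induction. Hence the norms $\|\cdot\|_K$ below are finite.

## B THE REFLECTED POTENTIAL

The reflection of $x$ across the feasible set is

$$\tilde x:=x-2A^\top(AA^\top)^{-1}r(x).$$

The map $x\mapsto\tilde x$ is an isometry, because $A^\top(AA^\top)^{-1}A$ is an orthogonal projector. Moreover,

$$r(\tilde x)=-r(x),\qquad\|\tilde x-x\|\le2\|r(x)\|/\sigma_A.\tag{11}$$

Our potential is

$$\Psi_k:=\mathcal L_k(\tilde x^k)-f_*+E_k,\qquad E_k:=\frac{\|p^k\|^2+c_\tau\|r^k\|^2}\mu.$$

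**Lemma 1 (Potential bounds).** *We have $\Psi_k\ge0$ for all $k$, and $\Psi_0\le C_0\Delta_0$ with $C_0:=1+\rho+2(1+c_\tau)/\mu$.*

*Proof.* Let $t=\|\tilde x^k-x^k\|$. On the segment $[x^k,\tilde x^k]$ we have $\|\nabla\mathcal L_k\|\le\|p^k\|+\Lambda t$. Any two values of $\mathcal L_k$ on this segment therefore differ by at most

$$t\|p^k\|+\Lambda t^2\le\frac{\|p^k\|^2}\mu+\Big(\frac\mu4+\Lambda\Big)t^2\le\frac{\|p^k\|^2}\mu+\frac{5\Lambda}{\sigma_A^2}\|r^k\|^2\le E_k.$$

The midpoint is feasible, so $\mathcal L_k\ge f_*$ there. This gives $\Psi_k\ge0$. Comparing the two endpoints at $k=0$ gives $\Psi_0\le f(x^0)-f_*+\frac\rho2\|r^0\|^2+2E_0$. The second claim follows because $R_0=\|p^0\|^2+\|r^0\|^2$. ∎

**Lemma 2 (Pathwise descent).** *Define $S_k\ge0$ by $S_k^2:=\|y^k\|^2+c_\tau\|r^{k+1}\|^2+\frac{\mu^2}{128}\|u^k\|^2$. Then*

$$\Psi_{k+1}-\Psi_k\le-\frac\alpha4S_k^2+18\alpha N^2\|\varepsilon^k\|^2.$$

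*Proof.* We drop the index $k$ from vectors and from $S_k$, and mark index $k+1$ by $+$. Note that $z^+-z=\gamma u$, $r^+-r=-\alpha Ay$, and $\omega\gamma=\alpha\mu^2/32$.

*Step 1: the reflected Lagrangian.* We move the point, the multiplier, and the center in turn. By convexity, the isometry, and (11),

$$\begin{aligned}
\mathcal L_k(\tilde x^+)-\mathcal L_k(\tilde x)&\le\|\tilde x^+-\tilde x\|\,\|\nabla\mathcal L_k(\tilde x^+)\|\\
&\le\alpha\|y\|\Big(\|p\|+\alpha\Lambda\|y\|+\frac{2\Lambda}{\sigma_A}\|r^+\|\Big).
\end{aligned}$$

The multiplier step contributes

$$\langle\tau r^+,r(\tilde x^+)\rangle=-\tau\|r^+\|^2.$$

This negative sign is the purpose of the reflection. For the center $z^+=(1-\gamma)z+\gamma x^+$,

$$\begin{aligned}
\|\tilde x^+-z^+\|^2&=(1-\gamma)\|\tilde x^+-z\|^2+\gamma\|\tilde x^+-x^+\|^2-\gamma(1-\gamma)\|u\|^2\\
&\le\|\tilde x^+-z\|^2+\frac{4\gamma}{\sigma_A^2}\|r^+\|^2-\frac\gamma2\|u\|^2.
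\end{aligned}$$

Add the three contributions, the last with weight $\omega/2$. Using $\|p\|\le\|y\|+\|\varepsilon\|$ and $\|y\|\le S$, we obtain

$$\begin{aligned}
\frac{\mathcal L_{k+1}(\tilde x^+)-\mathcal L_k(\tilde x)}\alpha\le{}&\|y\|^2-\Big(c_\tau-\frac{\mu^2}{16\sigma_A^2}\Big)\|r^+\|^2-\frac{\mu^2}{128}\|u\|^2\\
&+\frac{2\Lambda}{\sigma_A}\|y\|\|r^+\|+\|\varepsilon\|S+\alpha\Lambda S^2.
\end{aligned}\tag{12}$$

*Step 2: the residual energy.* The gradient changes by

$$p^+-p=\big[\nabla\mathcal L_k(x^+)-\nabla\mathcal L_k(x)\big]+\tau A^\top r^+-\omega\gamma u.\tag{13}$$

Smoothness and Cauchy–Schwarz give

$$\|p^+-p\|\le\alpha\sqrt{\Lambda^2+c_\tau A_0^2+\mu^2/8}\;S\le\alpha\mu NS.$$

By strong convexity, the bracket in (13) has inner product at most $-\alpha\mu\|y\|^2$ with $y$. Since $p=y-\varepsilon$,

$$\begin{aligned}
\|p^+\|^2-\|p\|^2&=2\langle y-\varepsilon,p^+-p\rangle+\|p^+-p\|^2\\
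&\le-2\alpha\mu\|y\|^2+2\tau\langle Ay,r^+\rangle+2\omega\gamma\|y\|\|u\|+2\alpha\mu N\|\varepsilon\|S+(\alpha\mu NS)^2.
\end{aligned}$$

Also $c_\tau(\|r^+\|^2-\|r\|^2)\le2c_\tau\langle r^+,r^+-r\rangle=-2\tau\langle Ay,r^+\rangle$. The coupling terms cancel on addition, leaving

$$\frac{E_{k+1}-E_k}\alpha\le-2\|y\|^2+\frac\mu{16}\|y\|\|u\|+2N\|\varepsilon\|S+\alpha\mu N^2S^2.\tag{14}$$

*Step 3: the sum.* Young's inequality gives

$$\frac{2\Lambda}{\sigma_A}\|y\|\|r^+\|\le\frac{\|y\|^2}4+\frac{4\Lambda^2}{\sigma_A^2}\|r^+\|^2,\qquad\frac\mu{16}\|y\|\|u\|\le\frac{\|y\|^2}4+\frac{\mu^2}{256}\|u\|^2.$$

Since $(4\Lambda^2+\mu^2/16)/\sigma_A^2\le c_\tau/2$ and $\Lambda\le\mu N^2$, adding (12) and (14) yields

$$\frac{\Psi_{k+1}-\Psi_k}\alpha\le-\frac{S^2}2+3N\|\varepsilon\|S+2\alpha\mu N^2S^2.$$

Finally, $2\alpha\mu N^2\le1/8$ by (9), and $3N\|\varepsilon\|S\le S^2/8+18N^2\|\varepsilon\|^2$. ∎

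## C GRADIENT AND TRACKING ERRORS

**Lemma 3 (Gradient error).** $\displaystyle\|e\|_K\le\sqrt{\Delta_0/\beta}+\sigma\sqrt{\beta K}+\frac{\|y\|_K}{36N}$.

*Proof.* By (2),

$$e^{k+1}=(1-\beta)\big[e^k+\nabla f(x^k)-\nabla f(x^{k+1})\big]+\beta\big[\widehat g^{k+1}-\nabla f(x^{k+1})\big].$$

The first term is determined before $\xi^{k+1}$ is drawn. Its norm is at most $(1-\beta)\|e^k\|+\beta\|y^k\|/(36N)$, because $\alpha L\le\beta/(36N)$. The second term has conditional mean zero. Convexity of the square therefore gives

$$\mathbb E\|e^{k+1}\|^2\le(1-\beta)\mathbb E\|e^k\|^2+\beta\,\frac{\mathbb E\|y^k\|^2}{(36N)^2}+\beta^2\sigma^2.$$

Sum over $k<K$, use $\mathbb E\|e^0\|^2\le\Delta_0$, divide by $\beta$, and take square roots. ∎

**Lemma 4 (Tracking error).** *With $\Theta:=1+\kappa_\pi^2\beta_\pi^2/(1-\beta_\pi^2)$,*

$$\|\delta\|_K\le2\rho\sqrt{C_{\rm tr}\Theta}+\frac{\|y\|_K}{36N}.$$

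*Proof.* On $(\mathbb R^m)^n$ use the norm $\|\eta\|_\pi^2:=\sum_i(\pi_{\min}/\pi_i)\|\eta_i\|^2\le\|\eta\|^2$. If $\sum_i\eta_i=0$, then $W_m\eta=((W-\pi\mathbf 1^\top)\otimes I_m)\eta$, and so $\|W_m\eta\|_\pi\le\beta_\pi\|\eta\|_\pi$.

Let $s_\perp^k=s^k-v^k\otimes r^k$ and $\ell_\perp^k=\ell^k-v^k\otimes\bar\lambda^k$. By (2) and (10),

$$s_\perp^{k+1}=W_m\big[s_\perp^k-\alpha(n\mathcal Ay^k-v^k\otimes Ay^k)\big],\qquad\ell_\perp^{k+1}=W_m\ell_\perp^k+\tau s_\perp^{k+1}.$$

In both identities, $W_m$ acts on a vector whose blocks sum to zero. The upper bound on $v^k$ gives $\sum_i(\pi_{\min}/\pi_i)(v_i^k)^2\le\sum_iv_i^k=n$. Hence

$$A_{\max}\|n\mathcal Ay^k-v^k\otimes Ay^k\|_\pi\le A_{\max}(nA_{\max}+\sqrt nA_0)\|y^k\|=\Gamma_A\|y^k\|.$$

The scalar $a_k:=A_{\max}(\|\ell_\perp^k\|_\pi+\rho\|s_\perp^k\|_\pi)$ therefore satisfies

$$a_{k+1}\le\beta_\pi(1+\tau/\rho)\big(a_k+\alpha\rho\Gamma_A\|y^k\|\big),\qquad a_0\le\rho\sqrt{C_{\rm tr}}.\tag{15}$$

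By (9), the factor $\beta_\pi(1+\tau/\rho)$ is at most $\theta:=2\beta_\pi/(1+\beta_\pi)<1$.

Next, $\delta_i^k=A_i^\top(\ell_{\perp,i}^k+\rho s_{\perp,i}^k)/v_i^k$. The lower bound on $v^k$ gives $(v_i^k)^{-2}\le\kappa_\pi^2\pi_{\min}/\pi_i$, so $\|\delta^k\|\le\kappa_\pi a_k$. Unrolling (15), we get for $k\ge1$

$$\|\delta^k\|\le\rho\sqrt{C_{\rm tr}}\,\kappa_\pi\theta^k+\alpha\rho\kappa_\pi\Gamma_A\sum_{j=1}^k\theta^j\|y^{k-j}\|.$$

At $k=0$ we have directly $\|\delta^0\|\le\rho\sqrt{C_{\rm tr}}$. Delaying a sequence does not increase $\|\cdot\|_K$, so the triangle inequality yields

$$\|\delta\|_K\le\rho\sqrt{C_{\rm tr}}\Big(1+\frac{\kappa_\pi^2\theta^2}{1-\theta^2}\Big)^{1/2}+\alpha\rho\kappa_\pi\Gamma_A\frac\theta{1-\theta}\|y\|_K.$$

To finish, use the last inequality of (9) together with

$$\frac\theta{1-\theta}=\frac{2\beta_\pi}{1-\beta_\pi},\qquad\frac{\theta^2}{1-\theta^2}=\frac{4\beta_\pi^2}{(1-\beta_\pi)(1+3\beta_\pi)}\le\frac{4\beta_\pi^2}{1-\beta_\pi^2}.\qquad∎$$

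## D PROOF OF THEOREM 1

Put $U=\sqrt{C_0\Delta_0/\alpha}$ and $T=\sqrt{\Delta_0/\beta}+\sigma\sqrt{\beta K}+2\rho\sqrt{C_{\rm tr}\Theta}$. Summing Lemma 2, applying Lemma 1, and taking expectations gives the first inequality below. Lemmas 3 and 4 give the second, since $\|y^k\|\le S_k$:

$$\|S\|_K\le2U+9N\|\varepsilon\|_K,\qquad\|\varepsilon\|_K\le T+\frac{\|S\|_K}{18N}.$$

Hence $\|S\|_K\le4U+18NT$ and $\|\varepsilon\|_K\le U+2T$.

The two parts of the KKT residual are

$$\nabla f(x^k)+A^\top\widehat\lambda^k=(1-\alpha\omega)y^k-\omega u^k-\varepsilon^k,\qquad r^k=r^{k+1}+\alpha Ay^k.$$

Thus $\sqrt{R_k}\le C_1S_k+\|\varepsilon^k\|$ with $C_1:=1+A_0+12\omega/\mu+c_\tau^{-1/2}$. It follows that $\sqrt{KM_K}\le20NC_1(U+T)$. Substituting $\beta=c_\beta\alpha$ and applying Cauchy–Schwarz, we find for every $0<\alpha\le1/H_\pi$

$$M_K\le C_2\Big(\frac{\Delta_0}{\alpha K}+\alpha\sigma^2+\frac{C_{\rm tr}\Theta}K\Big),\qquad C_2:=400N^2C_1^2\Big(2C_0+\frac2{c_\beta}+c_\beta+4\rho^2\Big).\tag{16}$$

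For $\alpha=\alpha_K$,

$$\frac{\Delta_0}{\alpha K}\le\frac{D_0H_\pi}K+\sigma\sqrt{\frac{8c_\beta D_0}K},\qquad\alpha\sigma^2\le\sigma\sqrt{\frac{D_0}{8c_\beta K}}.$$

Inserting (6) proves (8) with $C:=C_2\big(h+\sqrt{8c_\beta}+1/\sqrt{8c_\beta}\big)$. ∎

## E COROLLARIES AND INITIALIZATION CONSTANTS

**Proof of Corollary 1.** Since $\beta_\pi<1$, we have $\mathbf 1=W^k\mathbf 1\to n\pi$, so $\kappa_\pi=1$. Also $A_0^2=\|\sum_iA_iA_i^\top\|\le nA_{\max}^2$, so $\Gamma_A\le2nA_{\max}^2$. ∎

**Proof of Corollary 2.** Here $W=1$ and $q_1^0=r^0$, so $\beta_\pi=C_{\rm tr}=0$. ∎

**Proof of Corollary 3.** The stepsize lies in $[\alpha_K,2\alpha_K]$ and is at most $1/H_\pi$. Hence (16) gives (8) with constant $2C$. Since $(\mathbf 1^\top\otimes I)A^\top=0$ and $\|r^k\|=\|x^k-\mathbf 1\otimes\bar x^k\|$,

$$\Big\|\sum\nolimits_i\nabla f_i(\bar x^k)\Big\|\le\sqrt n\big(\|\nabla f(x^k)+A^\top\widehat\lambda^k\|+L\|r^k\|\big)\le\sqrt{n(1+L^2)R_k}.\qquad∎$$

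**Other choices of $D_0$ and $C_{\rm tr}$.** Suppose that $D_0>0$ satisfies only $\Delta_0\le cD_0$, for some $c\ge1$ depending on the fixed scales. Then (16) still gives (8) under the rule (7), with constant $cC$. Rescaling $C_{\rm tr}$ likewise changes only $C$.

In particular, $D_0$ may be any positive upper bound on $\Phi_0+\mathbb E\|e^0\|^2$, where $\Phi_0$ is the initial gap of the Zhang–Luo potential. To see this, let $x'$ and $x''$ minimize $\mathcal L_0$ over the whole space and over the feasible set, respectively. That gap is a sum of three nonnegative terms:

$$\Phi_0=[\mathcal L_0(x^0)-\mathcal L_0(x')]+[\mathcal L_0(x'')-\mathcal L_0(x')]+[\mathcal L_0(x'')-f_*].$$

We have $f(x^0)-f_*\le\mathcal L_0(x^0)-f_*\le\Phi_0$. Smoothness gives $\|p^0\|^2\le2\Lambda\Phi_0$, and strong convexity gives $\|r^0\|^2\le A_0^2\|x^0-x''\|^2\le4A_0^2\Phi_0/\mu$. Therefore $c=1+2\Lambda+4A_0^2/\mu$ suffices.
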